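# A Tight Randomized Comparison Tradeoff for Minimum Spanning Forests of Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge costs of a graph with $n$ vertices and $m\ge n$ edges may be compared in advance. A subgraph is then named, and its minimum spanning forest must be found with $q$ more comparisons. For $1\le q\le m/192$ we determine the worst-case cost of the first stage up to a constant factor. It is $\Theta(m\log\frac mq)$ when $q\ge n$, and $\Theta(m\min\{\frac nq\log\frac{2m}n,\log m\})$ when $q\le n$. In sparse graphs, leaving only $\epsilon m$ comparisons for later therefore costs $\Theta(\min\{1/\epsilon,\log m\})$ per edge, where the soft heap would suggest $\log(1/\epsilon)$.

The bounds count expected comparisons of randomized algorithms. Other computation is free, and the subgraph is independent of the algorithm's coins. The lower bound holds even for algorithms that err with probability $1/3$. The matching algorithm never errs, and it handles contractions as well as deletions.

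## 1 Introduction

For a quarter of a century the best deterministic bound for the minimum spanning tree problem was $O(m\,\alpha(m,n))$, due to Chazelle [Chaz00b] and independently to Pettie [Pet99]. Linear time required randomization [KKT95]. Khanna, Putterman and Song [KPS26] have now shown that $O(m)$ deterministic comparisons suffice, which gives linear time by [PR02]. Zadeh [Zad26] places the constant between $1.641$ and $5.824$. For a single graph, only that constant is left to improve.

Pettie's algorithm suggests a question that these results do not answer. Its main routine makes $O(m\log\frac1\epsilon+d^2n)$ comparisons and sets aside $O(\epsilon m+d^3n)$ *bad* edges, where $d$ is the height of its contraction tree [Pet99, Lemma 6.1]. Recursive calls then produce a forest which, together with the bad edges, contains the answer. Every recursive call works on a minor of the input, and every call starts its comparisons afresh. Could the comparisons be made once, before the minor is known, so that few edges remain in doubt? And is the price still $\log\frac1\epsilon$ per edge, the rate inherited from the soft heap [Chaz00a]?

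For a heap the answer to both questions is yes. Splitting $m$ keys by rank into blocks of size $\epsilon m$ takes $O(m\log\frac1\epsilon)$ comparisons. The minimum of any subset can then be found inside one block.

We settle the question for randomized algorithms on graphs. A *scheme* first makes *preprocessing* comparisons in a graph $G$. It then receives a *query*, a subgraph or minor $H$, and must find the minimum spanning forest $\mathrm{MSF}(H)$ with an expected $q$ further comparisons. The query may depend on the costs but not on the scheme's coins. Put

$$
\lambda(m,n,q)=\begin{cases}\log\frac{2m}{q} & \text{if } q\ge n,\\[2pt] \min\{\frac nq\log\frac{2m}{n},\ \log m\} & \text{if } q\le n.\end{cases}
$$

We show that, for $n\le m\le\binom n2$ and $1\le q\le m/192$, the optimal expected preprocessing cost on the worst graph is $\Theta(m\lambda)$. The soft heap's rate survives down to $q=n$. Below that point each halving of $q$ doubles the cost, until it reaches the cost of sorting. The lower bound (Theorem 4.1) tolerates errors. For $q\le n/384$ it also covers schemes that return only a forest and $q$ bad edges in Pettie's sense (Corollary 4.1). The upper bound (Theorem 6.1) shows, for instance, that $O(m)$ comparisons settle an expected 99% of the $m$ edges for a minor that has not yet been named.

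As in [Pet99], *running time* means the number of comparisons. Our algorithm does an exponential amount of other work, and we do not claim an efficient implementation.

Three points of the tradeoff follow from earlier methods. No preprocessing gives $q=O(m)$, and sorting gives $q=0$. Running Borůvka's algorithm on sorted packets of about $m/n$ edges, in the spirit of Yao [Yao75], gives $q=O(n\log n)$ after $O(m\log\frac{2m}n)$ comparisons. We obtain $q=n$ for the same price. The closest lower bounds we know are those of Borodin et al. [BGLY81] for searching a partially sorted set and of Pettie [Pet06] for online verification of a fixed tree. In both, the query is a single new key. We know of no earlier lower bound for subgraph queries beyond the one for heaps.

Several ingredients are borrowed. The hard graph is built from Beneš networks [Ben65]. The algorithm uses the local sorting of Goddard et al. [GKKS93], and its analysis combines the clustering of Baswana and Sen [BS07] with edge sampling as in [KKT95]. Moving the ends of an edge to nearby representative vertices is also a feature of [KPS26]. Our pruning step is a form of weighted majority [LW94], with the standard device of stopping at a random round. Weighted candidates were used to choose comparisons by Fredman [Fre76] and recently by Miltersen [Mil26].

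## 2 Local Sorting

We identify an edge with its cost and assume that costs are distinct. After some comparisons have been made, $e\prec f$ means that $e<f$ in every order consistent with their outcomes. A set is *sorted* if $\prec$ orders it totally. Logarithms are to base 2.

Local sorting resolves many prescribed pairs with few comparisons. We recall the argument for completeness.

**Lemma 2.1** [GKKS93] *Given a graph with $M$ edges on a set of $N$ keys, the order of every adjacent pair can be determined, without error, using $O(N\log(2+M/N))$ expected comparisons.*

**Proof:** Split keys into copies so that all degrees are at most $\delta=2+\lceil 2M/N\rceil$, and order the copies of each key arbitrarily. Let $X_0$ be the set of at most $2N$ copies. Form $X_{i+1}$ by keeping each member of $X_i$ with probability $1/8$.

For decreasing $i$, we make any two members of $X_i$ at distance at most $4^i$ comparable. The members of $X_{i+1}$ within distance $2\cdot4^i$ of $x\in X_i$ are already sorted, and we locate each $x$ among them by binary search. We then compare $x$ with every $y\in X_i$ within distance $4^i$ that is still incomparable to it. No member of $X_{i+1}$ within distance $4^i$ of $x$ lies between $x$ and such a $y$. Hence there are at most 16 such $y$ in expectation. The total is $\sum_i O(8^{-i}N\cdot4^i\log\delta)$. $\square$

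## 3 Preliminaries

The structure of $G$ is known and only its costs are hidden. A minor $H$ deletes some edges, contracts others, and *keeps* the rest. We may assume that the contracted edges form a forest. It is convenient to leave them in place, call them *free*, and treat them as cheaper than all kept edges, in some fixed order. Let $\hat H$ be the spanning subgraph formed by the free and kept edges. Then $\mathrm{MSF}(H)$ is $\mathrm{MSF}(\hat H)$ without the free edges.

From now on a kept edge is *bad* if the comparisons made so far do not determine whether it belongs to $\mathrm{MSF}(H)$. If there are $b$ bad edges, the query can be finished with $O(b)$ expected comparisons. We contract the edges known to be in the forest, delete those known to be out, and run the algorithm of [KKT95] on what remains.

The first lemma supplies contractible subgraphs that have many vertices but small diameter. Partitions of this kind are known from distributed computing [GKP98, BEG+22].

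**Lemma 3.1** *For any graph with distinct costs and any integer $r\ge1$, the vertices can be partitioned into rooted subtrees of the MSF, called fragments, with the following properties.*

1. *Every fragment has diameter at most $8r$.*
2. *Every fragment with an outgoing edge has at least $r$ vertices.*
3. *If an edge $x$ leaves a fragment at vertex $a$, all edges on the tree path from $a$ to the root are cheaper than $x$.*

**Proof:** Suppose fragments $A$ and $B$ have property 3, and the cheapest edge $g$ leaving $A$ ends in $B$. Then $g$ is in the MSF, and $A\cup\{g\}\cup B$ has property 3 with the root of $B$. Indeed, from an edge $x$ leaving the union in $A$, walk to the root of $A$, then across $g$, then to the root of $B$. The first part is cheaper than $x$, and the rest costs at most $g<x$.

Start from single vertices and run phases $i=1,\dots,\lceil\log r\rceil$. In phase $i$ a fragment is *small* if it has an outgoing edge and fewer than $2^i$ vertices. Each small fragment picks its cheapest outgoing edge. Take a minimal subset of the picked edges that touches every small fragment. Each edge in it has a small end touched by no other edge in it. The subset therefore forms stars whose leaves are small.

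Merge each star, beginning with the edge picked by its center if that edge is in the star. Every other edge was picked by its leaf, so every merge is of the kind considered above. After phase $i$, all fragments with outgoing edges have at least $2^i$ vertices. The phase adds at most $2^{i+1}$ to the largest diameter, and these increments sum to at most $8r$. $\square$

Call a kept edge $x$ *rejected* if its ends are joined in $\hat H$ by a path whose edges are free or $\prec x$. By the cycle property, a rejected edge is outside the forest in every consistent order. The next lemma shows that it is enough to reject most non-forest edges.

**Lemma 3.2** *Let $\hat H$ have $n'$ vertices. Suppose that the kept edges of every path or cycle of at most $r$ edges are sorted, and that all but $b$ of the kept edges outside $\mathrm{MSF}(H)$ are rejected. Then $H$ has at most $4b+n'/r$ bad edges.*

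**Proof:** Remove the rejected edges. This changes the MSF in no consistent order, and it leaves a spanning forest plus at most $b$ edges. Bridges are not bad, so remove them too.

What remains splits into at most $3b$ paths and cycles whose inner vertices have degree two. To see this, consider a component with $b'\ge1$ more edges than its spanning trees. Either it is a cycle, or suppressing its degree-two vertices gives a graph of minimum degree three, which has at most $3(b'-1)$ edges.

Cut these paths and cycles into at most $3b+(n'+b)/r$ segments of at most $r$ edges. A cycle that uses one edge of a segment uses all of them. So every kept edge of a segment, except its known costliest one, is in the MSF in every consistent order. $\square$

## 4 Building the Hard Instance

We hide groups of edges that are consecutive in cost. A query uses a switching network to make the edges of some groups parallel, and so asks for the minimum of each. A scheme can prepare only by discovering the groups, which is about as hard as sorting.

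Fix an integer $a\ge2$. The network $B_k$ has $w=a^k$ inputs and $w$ outputs. The network $B_0$ is a single edge. For $k\ge1$, take $a$ copies of $B_{k-1}$, and add $w$ new inputs and $w$ new outputs, each divided into blocks of size $a$. Join every vertex of the $i$th input block to the $i$th input of every copy, and do the same for outputs. Then $B_k$ has $(2k+2)w$ vertices and $(2ka+1)w$ edges.

**Lemma 4.1** [Ben65] *Every perfect matching of the inputs of $B_k$ to its outputs is realized by vertex-disjoint paths.*

**Proof:** The case $k=0$ is trivial. Otherwise the matching induces an $a$-regular bipartite multigraph on the blocks. By König's theorem it splits into $a$ perfect matchings. Route each through its own copy of $B_{k-1}$. $\square$

The instance has three more parameters $t,D,s$. We require that $s$ divides $D$, and that $k=0$ or $s=1$.

**The graph.** Take $t$ copies of $B_k$ and a path on $D$ further vertices, the *hubs*. All these edges are *light*. Join every input and every output of the $t$ networks to every hub by a *heavy* edge. The graph is simple and has $M=2twD$ heavy edges.

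**The costs.** Light edges have fixed costs below all heavy ones. Let $K=wD/s$. In each network, label the heavy edges at the inputs with $1,\dots,K$, uniformly at random subject to using each label $s$ times. Independently do the same at the outputs. A *group* consists of the $2s$ edges of one network that share a label. Order the heavy edges by network, then by label, and uniformly at random within each group.

**The query.** Since $k=0$ or $s=1$, each group touches just one input and one output. The groups of a network thus form a $(D/s)$-regular bipartite multigraph. Split it into perfect matchings by a rule that depends only on the labels. Choose one matching uniformly at random and route it by Lemma 4.1. The query $H$ consists of the hub path and, for each network, the routed paths and the chosen groups.

Exactly $tw$ groups are chosen. Given all the costs, each group is chosen with probability $s/D$. The edges of a chosen group join its own path to the hub path. Hence $\mathrm{MSF}(H)$ consists of the light edges of $H$ and the minimum of each chosen group.

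Call a comparison a *link* if its two edges are in the same group and are not yet connected by earlier comparisons inside that group. Let $Z$ be the number of links made during preprocessing, and let $P$ be the expected number of preprocessing comparisons.

**Lemma 4.2** *Suppose a scheme makes an expected $q\le tws/12$ query comparisons on this instance, and with probability at least $2/3$ outputs a set differing from $\mathrm{MSF}(H)$ in at most $tw/8$ edges. Then $\mathbb E Z\ge M/24$.*

**Proof:** A chosen group is *solved* if the output contains its minimum and none of its other edges. By assumption, the expected fraction of chosen groups that are solved is at least $\frac23\cdot\frac78=\frac7{12}$.

Condition on the labels, the query, the coins, and the outcomes of all comparisons. This fixes the output. Only comparisons inside a group constrain its order, which is uniform among the orders consistent with them.

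Suppose the group has received $\ell$ links and the output contains just one of its edges. That edge is connected by comparisons inside the group to a set $C$ of at most $\ell+1$ edges, itself included. All interleavings of $C$ with the rest of the group are equally likely. So the minimum lies in $C$ with probability at most $(\ell+1)/2s$.

The chosen groups receive at most $\frac sD\mathbb EZ+q$ links in expectation. Therefore

$$
\frac7{12}\le\frac1{2s}+\frac{\frac sD\,\mathbb EZ+q}{2s\,tw}\le\frac12+\frac{\mathbb EZ}{M}+\frac1{24}.\qquad\square
$$

**Lemma 4.3** *If $\mathbb EZ\ge M/24$, then $P\ge M\log(2K)/912$.*

**Proof:** Each side of each network has $(Ks)!/(s!)^K\ge(K/e)^{Ks}$ labelings. The labels thus have entropy at least $M\log(K/e)$.

Fix the coins. For each preprocessing comparison write down two bits: its outcome, and whether its edges share a group. These transcripts are prefix-free, so their entropy is at most twice the expected number of comparisons. A transcript identifies the links. It therefore divides the heavy edges into $M-Z$ classes, each carrying a single label. Averaging over the coins gives

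$$
M\log(K/e)\le 2P+(M-\mathbb EZ)\log K .
$$

Since $P\ge\mathbb EZ$, we have $M\le24P$. Hence $\frac M{24}\log K\le 2P+M\log e\le37P$. Adding $M\le 24P$ to $M\log K\le888P$ proves the lemma. $\square$

**Theorem 4.1** *Let $n\le m\le\binom n2$ and $1\le q\le m/192$. There is a simple graph with $n$ vertices and $m$ edges for which the following holds. Suppose that, for all costs and every subgraph $H$, a randomized scheme makes at most $q$ expected query comparisons, and with probability at least $2/3$ outputs a set differing from $\mathrm{MSF}(H)$ in at most $\min\{q,n/64\}$ edges. Then for some costs it makes $\Omega(m\lambda(m,n,q))$ expected preprocessing comparisons.*

**Proof:** It suffices to use at most $n$ vertices and $m$ edges. We can pad with vertices, and with light edges that no query contains. Let $d=\lfloor m/n\rfloor$, so that $m/2\le nd\le m$ and $d\le n/2$.

First take

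$$
k=0,\qquad t=\lfloor n/4\rfloor,\qquad s=\lceil12q/t\rceil,\qquad D=s\lfloor d/s\rfloor .
$$

Here $t\ge n/8$ and $td\ge m/16\ge12q$, so $s\le d$ and $D\ge d/2$. The graph has $D+2t\le n$ vertices and at most $D+t+2tD\le nd$ edges. We have $q\le ts/12$ and $n/64\le t/8$, so Lemmas 4.2 and 4.3 apply. Since $M\ge m/16$ and $K=\lfloor d/s\rfloor=\Omega(m/\max\{n,q\})$, they give

$$
P=\Omega\Big(m\log\frac{2m}{\max\{n,q\}}\Big).
$$

This proves the theorem if $q\ge n/384$, if $d\ge n^{1/4}$, or if $n$ is below an absolute constant. In the remaining case take

$$
a=d+1,\quad k=\Big\lfloor\min\Big\{\frac n{384q},\ \frac12\log_an\Big\}\Big\rfloor,\quad t=\Big\lfloor\frac n{16kw}\Big\rfloor,\quad D=kd,\quad s=1 .
$$

For large $n$ we have $k\ge1$, $w\le\sqrt n$, $D\le n/4$, and $\frac n{32k}\le tw\le\frac n{16k}$. The graph has at most $D+4ktw\le n$ vertices and at most $D+7kd\,tw\le nd$ edges. Also $q\le tw/12$, so the two lemmas apply again. Now $M\ge m/32$, and $\log K\ge k\log a=\Omega(\lambda)$. $\square$

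**Corollary 4.1** *Let $n\le m\le\binom n2$ and $1\le q\le n/384$. Suppose that, for every subgraph $H$ and with no query comparisons, a scheme names a forest $F\subseteq H$ and a set $B$ of at most $q$ edges with $\mathrm{MSF}(H)\subseteq F\cup B$. Then its expected preprocessing cost is $\Omega(m\lambda(m,n,q))$ on some graph and costs.*

**Proof:** The forest $F$ is no larger than $\mathrm{MSF}(H)$ and omits at most $q$ of its edges. So the two differ in at most $2q$ edges. Apply Theorem 4.1 with $2q$. $\square$

## 5 The Algorithm

Local sorting rejects an edge that is the costliest on a short cycle. The difficulty lies in long cycles, whose edges depend on the query. We give each edge a sorted list of sampled edges to serve as thresholds for such cycles. The lists are built from the largest distance scale down to the smallest. At each scale we add nearby sampled edges and then prune the list, so that it stays cheap to sort as the samples become denser.

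Let $0<q\le m$. We first reduce the degrees. Put $\bar n=\max\{n,q\}$ and $s=\lceil m/\bar n\rceil$. Replace each vertex $v$ of degree above $s$ by a path of $\lceil\deg(v)/s\rceil$ vertices, each receiving at most $s$ of its edges. The new path edges have no costs and are free in every query. The resulting graph has at most $3\bar n$ vertices and maximum degree at most $\Delta=s+2$. From now on $\hat H$ and all distances (numbers of edges) refer to this graph, and $E$ denotes the $m$ original edges.

Define

$$
r=\lceil3\bar n/q\rceil,\quad \Gamma=\Delta^r,\quad J=\lfloor\log_4m\rfloor,\quad R_0=8r,\quad R_{j+1}=3R_j+1,\quad \beta_j=\Gamma^{20\cdot3^j}.
$$

Then $R_j+1\le9\cdot3^jr$. Also $m/q\le\Delta r\le\Gamma$, which gives

$$
m/\beta_j\le q\,8^{-j}.\tag{1}
$$

Fix an order on the two ends of each edge. A *$j$-pair* of $x=(a,b)\in E$ is a pair of vertices $(u,v)$ within distance $R_j$ of $a$ and $b$ respectively. An edge is *$j$-near* $x$ if one of its ends is within distance $2R_j$ of an end of $x$. A ball of radius $R$ has at most $\Delta^{R+1}$ vertices. So $x$ has at most $\beta_j$ $j$-pairs, and at most $\beta_j$ edges are $j$-near it.

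**Preprocess**

1. For $0\le j\le J$, put each edge of $E$ in $S_j$ independently with probability $4^{-j}$. Let $U_j=S_j\cup\dots\cup S_J$.
2. Let $L_{J+1}(x)=\emptyset$ for all $x\in E$.
3. For $j=J,J-1,\dots,0$:
   - For all $x\in E$, let $A_j(x)=L_{j+1}(x)\cup\{f\in U_j: f\text{ is $j$-near }x\}$.
   - Sort all the sets $A_j(x)$ by one application of Lemma 2.1 to $U_j$.
   - If $j>0$, call Prune($j$) to choose sublists $L_j(x)\subseteq A_j(x)$.

By induction $A_j(x)\subseteq U_j$. Since $S_0=E$, the final list $A_0(x)$ contains $x$ and all edges $0$-near it.

To say what Prune must preserve, we need a summary of a possible query. A *record* of level $j$ is a triple $(f,u,v)$, where $f\in S_j$ and $(u,v)$ is a $j$-pair of $f$. Think of it as the claim that the query connects $u$ to $v$ by edges costing at most $f$. A *sketch* is any set of records. The algorithm does not know which sketch will be relevant, so it considers them all.

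Fix a sketch $\varphi$. Let $c_j(u,u)=-\infty$. For $u\ne v$, let $c_j(u,v)$ be the cheapest $f$ such that $(f,u,v)$ or $(f,v,u)$ is a level-$j$ record of $\varphi$, or $+\infty$ if there is none. Put $\psi_{J+1}(x,u,v)=-\infty$ if $u=v$, and $+\infty$ otherwise. For $j\le J$ and each $j$-pair $(u,v)$ of $x$, define the *threshold*

$$
\sigma_j(x,u,v)=\min_{(u',v')}\ \max\{c_j(u,u'),\ c_j(v,v'),\ \psi_{j+1}(x,u',v')\},\tag{2}
$$

where $(u',v')$ ranges over the $(j+1)$-pairs of $x$. For $j\ge1$, let $\psi_j(x,u,v)$ be $\sigma_j(x,u,v)$ rounded up to $L_j(x)\cup\{-\infty,+\infty\}$.

We will use three facts, each immediate from the definitions.

1. If $u=v$, then $\sigma_j$ and $\psi_j$ equal $-\infty$.
2. Every edge involved in (2) lies in $A_j(x)$. Once that list is sorted, the level-$j$ thresholds of every sketch are known without further comparisons.
3. Given the lists, the level-$j$ thresholds depend only on the records of levels $j$ and above.

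Rounding does harm only when it carries a threshold past $x$. Say that $\varphi$ *misses* $x$ at level $j\ge1$ if some $j$-pair has $\sigma_j(x,u,v)<x\le\psi_j(x,u,v)$.

## 6 Running Time

The analysis rests on two lemmas, both proved in Section 7.

**Lemma 6.1** *Prune($j$) makes $O(m4^{-j}\log\beta_j)$ comparisons and returns lists of size at most $\beta_j^3$. Let $\varphi$ be a sketch fixed independently of the coins of this call, with $n_i$ records of level $i$. Then the expected number of edges that $\varphi$ misses at level $j$ is at most*

$$
4^j\sum_{i\ge j}3^{i-j+1}n_i+O(q2^{-j}).
$$

**Lemma 6.2** *After Preprocess, any minor chosen independently of the coins has $O(q)$ bad edges in expectation.*

We have $|A_j(x)|\le\beta_j+\beta_{j+1}^3\le\beta_j^{10}$, so the local sort at level $j$ involves at most $m\beta_j^{20}$ pairs. Its expected number of keys is at most $\frac43m4^{-j}$. The bound of Lemma 2.1 is increasing and concave in $N$, so this sort costs $O(m4^{-j}\log\beta_j)$ in expectation. Including Prune, the expected cost of Preprocess is

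$$
\sum_{j=0}^JO(m\,4^{-j}\,3^j\log\Gamma)=O(mr\log\Delta)=O\Big(m\,\frac{\bar n}{q}\log\frac{2m}{\bar n}\Big).\tag{3}
$$

**Theorem 6.1** *Let $G$ have $n$ vertices and $m\ge n$ edges, and let $1\le q\le m$. There is a randomized scheme that makes $O(m\lambda(m,n,q))$ expected preprocessing comparisons and has the following property. For any minor $H$ chosen independently of its coins, the expected number of bad edges is at most $q$, and $\mathrm{MSF}(H)$ is found with at most $q$ expected query comparisons. The output is always correct.*

**Proof:** If $\lambda=\log m$, sort the edges. Otherwise run Preprocess with $q/C$ in place of $q$, for a large constant $C$. This changes (3) by a constant factor. Apply Lemma 6.2 and finish the query as in Section 3. $\square$

Together, Theorems 4.1 and 6.1 give the tradeoff stated in the introduction.

## 7 List Management and the Bad Edges

Locating every edge in its list at every level would be too expensive. Prune locates only a few random edges. It uses them to find out which sketches are being served poorly, and gives those sketches more influence over all the lists.

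Fix $j$ and write $\beta=\beta_j$. In this procedure a sketch is restricted to levels $j$ and above. Suppose the sketches carry positive weights with total $W$. Give $z\in A_j(x)$ the total weight of the sketches for which $z$ is a level-$j$ threshold of $x$. A sketch has at most $\beta$ such thresholds, so $A_j(x)$ has weight at most $\beta W$.

Scan $A_j(x)$ upward, keeping a running sum of weights. Whenever the sum exceeds $W/\beta^2$, select the current edge and reset the sum. The selected edges form the *candidate list* of $x$. It has at most $\beta^3$ members, and computing it takes no comparisons.

**Prune($j$)**

1. Give each sketch $\varphi$ weight $\pi(\varphi)$, the probability of obtaining $\varphi$ when each possible record of level $i\ge j$ is included independently with probability $\beta_i^{-3}$.
2. Repeat for $T=\lceil m4^{-j}\rceil$ rounds:
   - Compute the candidate lists from the current weights.
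   - Draw $y\in E$ uniformly and locate it in $A_j(y)$ by binary search.
   - Multiply by $\beta$ the weight of every sketch that would miss $y$ under its candidate list.
3. Return the candidate lists of a uniformly random round.

**Proof of Lemma 6.1:** The bound on list sizes was noted above. The bound on comparisons follows from $T\le2m4^{-j}$ and $|A_j(y)|\le\beta^{10}$.

A sketch misses $y$ only if it has a finite threshold $z<y$ with no selected edge in $[z,y)$. All such $z$ lie in one run of consecutive unselected edges of $A_j(y)$. That run has weight at most $W/\beta^2$. Hence a round multiplies the total weight by at most $1+1/\beta$.

If $\varphi$ misses the drawn edge in $\mu$ rounds, then $\pi(\varphi)\beta^\mu\le e^{T/\beta}$. Thus

$$
\mu\le\frac{\log(1/\pi(\varphi))}{\log\beta}+\frac T\beta .
$$

Each draw is uniform and independent of that round's lists. So the expected number of edges missed under the returned lists is exactly $\frac mT\,\mathbb E\mu$.

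There are at most $m\beta_i$ possible records of level $i$, so

$$
\log\frac1{\pi(\varphi)}\le\sum_{i\ge j}\big(3n_i\log\beta_i+2m\beta_i^{-2}\big).
$$

The lemma now follows from $m/T\le4^j$, from $\log\beta_i=3^{i-j}\log\beta$, and from (1). $\square$

It remains to associate a small sketch with each query. Fix the costs and the minor $H$. The following random process is used only in the analysis.

Apply Lemma 3.1 to $\hat H$. The *clusters* of level 0 are the fragments with an outgoing edge. There are at most $3\bar n/r\le q$ of them. The *live* edges of level 0 are the kept edges joining different fragments. We name each cluster by its root.

At level $j=0,\dots,J$, make each cluster a *center* independently with probability $1/8$. Each other cluster $u$ scans its live edges in increasing order of cost. It stops at the first edge that is in $S_j$ and leads to a center. This edge is the *pivot* of $u$.

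A scanned edge leading to cluster $v$ is *fresh* if no earlier edge of this scan leads to $v$ and lies in $S_j$. For every fresh edge $f\in S_j$, put the level-$j$ record consisting of $f$ and its two clusters into the sketch $\varphi$. In particular, all pivots are recorded.

Each cluster with a pivot then joins the center to which the pivot leads. The enlarged centers, with their old roots, are the clusters of level $j+1$. A non-center without a pivot has scanned all its live edges and is dropped. An edge stays live if it was not scanned and its ends lie in different new clusters.

By induction, every vertex of a level-$j$ cluster is within distance $R_j$ of its root. So the records are legitimate.

**Lemma 7.1** *At level $j$, the expected number of fresh edges is at most $8q2^{-j}$, and the expected number of records is at most $8q8^{-j}$.*

**Proof:** The expected number of clusters is at most $q8^{-j}$. The clusters and live edges are independent of $S_j$ and of this level's centers.

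Follow the scan of one cluster. Reveal whether a neighboring cluster is a center only when an edge of $S_j$ first leads to it. Each fresh edge then ends the scan with probability $4^{-j}/8$, and each recorded edge ends it with probability $1/8$. So the scan has at most $8\cdot4^j$ fresh edges and at most 8 records in expectation. $\square$

**Lemma 7.2** *Let $x$ be live at level 0, with its ends in clusters $u$ and $v$. If $\sigma_0(x,u,v)<x$ for the sketch $\varphi$, then $x$ is rejected.*

**Proof:** We first claim that if $f\in U_j$ is live at level $j$, then each end of $f$ is joined to the root of its level-$j$ cluster by edges that are free or $\prec f$.

For $j=0$ this follows from Lemma 3.1, because $f$ and the kept edges of the tree path all lie in the sorted list $A_0(f)$. Now let $f\in U_{j+1}\subseteq U_j$ be live at level $j+1$, and consider the level-$j$ cluster of one of its ends. If that cluster is a center, the root is unchanged. Otherwise it has a pivot $g\in S_j$, and $g<f$ because $f$ was not scanned. Both edges lie in $A_j(f)$, so $g\prec f$. The claim at level $j$, applied to $f$ and to $g$, gives the required walk to the new root.

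It follows that for each record $(f,u',v')$ of $\varphi$, the vertices $u'$ and $v'$ are joined by edges that are free or $\preceq f$. Next use downward induction on $j$ in (2). Whenever $\sigma_j(x,u',v')$ or $\psi_j(x,u',v')$ equals some $z\ne+\infty$, the vertices $u'$ and $v'$ are joined by edges that are free or $\preceq z$. (For $z=-\infty$ they coincide.) This holds because both the maximum and the rounding take place in the sorted list $A_j(x)$.

Finally, $x\in A_0(x)$, so the inequality $\sigma_0(x,u,v)<x$ is known from the comparisons. Thus $u$ and $v$ are joined by edges that are free or $\prec x$. By the claim for $j=0$, so are the ends of $x$. $\square$

**Proof of Lemma 6.2:** Call an edge *exceptional* if it is fresh at some level, is missed by $\varphi$ at some level, or is live at level $J+1$.

There are $O(q)$ fresh edges in expectation, by Lemma 7.1. The sketch $\varphi$ does not depend on the coins of Prune. By Lemmas 6.1 and 7.1, its expected number of misses at level $j$ is at most

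$$
4^j\sum_{i\ge j}3^{i-j+1}\cdot8q8^{-i}+O(q2^{-j})=O(q2^{-j}).
$$

A cluster of level $J+1$ exists with probability at most $q8^{-J-1}\le q/m$. So the expected number of exceptional edges is $O(q)$.

Let $x$ be live at level 0 and not exceptional. For each level $j$ at which $x$ is live, let $u_j,v_j$ be the clusters of its ends. We show by downward induction that $\sigma_j(x,u_j,v_j)<x$. For $j\ge1$ this also gives $\psi_j(x,u_j,v_j)<x$, since $x$ is not missed.

Suppose first that $x$ is scanned at level $j$, say by $u_j$. Since $x$ is not fresh, a cheaper edge between $u_j$ and $v_j$ was recorded. Take $(u',v')=(v_j,v_j)$ in (2).

Suppose instead that $x$ is not scanned. Then each of $u_j,v_j$ is a center or has a recorded pivot cheaper than $x$. Take $u',v'$ to be the roots of the level-$(j+1)$ clusters containing them. If $u'=v'$, the last term of (2) is $-\infty$. Otherwise $x$ is live at level $j+1\le J$, and that term is below $x$ by induction.

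By Lemma 7.2, $x$ is rejected. A kept non-forest edge $x$ with both ends in one fragment is also rejected. The tree path between its ends consists of cheaper edges, and the kept ones lie in $A_0(x)$. So all but an expected $O(q)$ of the kept edges outside $\mathrm{MSF}(H)$ are rejected.

The kept edges of any path or cycle of at most $r$ edges lie in a common list $A_0(\cdot)$, so they are sorted. Lemma 3.2, with $n'/r\le3\bar n/r\le q$, completes the proof. $\square$

## 8 Conclusion

Comparisons made before a minor is known can be reused at the soft heap's rate as long as about $n$ edges may stay in doubt. Below that point the worst-case cost grows in inverse proportion to the number of doubtful edges, until it reaches the cost of sorting.

Our upper bound is an expectation for each fixed query. We do not know whether the same cost suffices deterministically, or with a guarantee for all minors at once, or with the remaining computation done efficiently. Theorem 4.1 is a lower bound for all three variants.
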